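\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bA}{\mathbf A}
\newcommand{\cG}{\mathcal G}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\xmax}{x_{\max}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Sharp dynamic range limits]{Sharp Dynamic Range Limits for Band Exclusion and Local Optimization with Widely Separated Objects}
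\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang and Liao added band exclusion and local optimization to Orthogonal Matching Pursuit (OMP) and obtained the algorithms BOMP and BLOOMP. For $s$ objects and coherence threshold $\eta$, their guarantees allow a dynamic range of order $1/(s\eta)$. In their noiseless experiments BLOOMP reaches $10^{14}$.

We determine how far the guarantees can be improved. For general matrices we find the exact worst-case threshold over all algorithms. Without noise it is $(1-\eta)/(2(s-1)\eta)$ for $s\ge2$.

For Fourier matrices we prove guarantees and matching counterexamples. We assume that the objects lie on the grid, at least $1/\eta$ Rayleigh lengths apart, in a window much longer than $s/\eta$. We also assume that $\eta\log s$ is small and that the sampling kernel is close to the sinc kernel, for which order $(s/\eta)^2$ random samples suffice up to a logarithm. For $s\geq4$, BLOOMP then tolerates every dynamic range when the grid refinement factor is below a small multiple of $\eta^{-2}$. Above a large multiple of $\eta^{-2}$, its limit is of exact order $\eta^{-3}$, uniformly in $s$. On fine grids the limit of BOMP is of order $(\eta\log s)^{-2}$, and that of BLOOMP with a fixed number $k\ge1$ of optimization sweeps is of order $\eta^{-(2+k+\lfloor k/(s-2)\rfloor)}$.
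\end{abstract}

\maketitle

\section{Introduction}

An imaging method must often detect a weak source in the presence of strong ones. A greedy method subtracts the strong sources first. On a grid finer than the Rayleigh length (RL) it places them slightly wrongly, and what is left of them can hide the weak source.

Spectral estimation is the basic example. Given sample times $t_1,\dots,t_N\in[0,1]$, put
\begin{equation}\label{atoms}
\ba(\om)=\frac1{\sqrt N}\Big(e^{-2\pi i(t_n-1/2)\om}\Big)_{n=1}^N,
\qquad \cG=(\mathbb Z/F)\cap[0,R).
\end{equation}
One RL is the unit of frequency, and the integer $F$ is the refinement factor. The shift by $1/2$ only changes the phase of each column. The data are
\begin{equation}\label{data}
\bb=\sum_{j=1}^s x_j\ba(\om_j)+\be,\qquad \om_j\in\cG .
\end{equation}
Write $\xmax$ and $\xmin$ for the largest and smallest $|x_j|$. The \emph{dynamic range} is $D=\xmax/\xmin$. We measure the error of estimates $\nu_1,\dots,\nu_s$ by the Bottleneck distance, which is the minimum of $\max_j|\nu_j-\om_j|$ over all orderings of the estimates.

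Fannjiang and Liao \cite{FL} introduced two techniques for this problem, both based on the set of columns whose coherence with a given column exceeds a threshold $\eta$. Band exclusion (BE) keeps new estimates away from old ones. Local optimization (LO) adjusts the estimates one at a time. Adding BE, LO or both to OMP gives BOMP, LOOMP or BLOOMP. The guarantees in \cite{FL} hold for general matrices and require $D\lesssim1/(s\eta)$. The authors note that they could prove nothing better for BLOOMP than for BOMP, although in their noiseless experiments with $F=20$ BLOOMP succeeds up to $D=10^{14}$.

We first show that for general matrices the restriction $D\lesssim 1/(s\eta)$ is necessary for every algorithm, and we find the exact threshold.

We then turn to the Fourier matrix (\ref{atoms}) with objects at least $1/\eta$ RLs apart. We assume that $\eta\log s$ is small, that the sampling is good in the sense of (\ref{regular}) below, and that $R$ is at least a large multiple of $s/\eta$. Each algorithm then has a critical refinement factor. Well below it, the algorithm tolerates every dynamic range. Well above it, the algorithm has a finite limit. For $s\ge4$ the two quantities are as follows, up to absolute constants.

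\medskip
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Algorithm & Critical $F$ & Largest $D$ on finer grids\\ \hline
OMP & $(\eta\log s)^{-1}$ & $(\eta\log s)^{-1}$\\
BOMP & $(\eta\log s)^{-1}$ & $(\eta\log s)^{-2}$\\
LOOMP & $\eta^{-2}$ & $\eta^{-2}$\\
BLOOMP & $\eta^{-2}$ & $\eta^{-3}$\\ \hline
\end{tabular}
\end{center}
\medskip

These are four cases of a formula that covers any fixed number of LO sweeps. The counterexamples are noiseless and have positive amplitudes, and the Bottleneck error they cause is at least a third of the whole window.

Section \ref{sec:be} treats general matrices. Section \ref{sec:lo} defines the algorithms and analyzes a single step on the Fourier matrix. The guarantee is proved in Section \ref{sec:pos} and the counterexamples are built in Section \ref{sec:neg}. Earlier work is discussed in Section \ref{sec:lit}, and Section \ref{sec:end} concludes.

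\section{Band Exclusion (BE)}\label{sec:be}

In this section $\bA$ is any matrix with unit columns $\ba_i$. Inner products are linear in the first argument. For $0<\eta<1$, the band and the double band of an index $j$ are
\[
B(j)=\{i:|\ip{\ba_i}{\ba_j}|>\eta\},\qquad B^{(2)}(j)=\bigcup_{i\in B(j)}B(i).
\]
The separation condition of \cite{FL} is
\begin{equation}\label{sep}
B(i)\cap B^{(2)}(j)=\emptyset\quad\text{for all distinct }i,j\in\supp(\bx).
\end{equation}
A set \emph{locates} $\bx$ if it consists of one index from each band $B(j)$, $j\in\supp(\bx)$. We recall the known guarantee for comparison.

\begin{proposition}[{\cite[Theorem 1]{FL}}]\label{prop:FL}
Let $\bx$ have $s$ nonzero entries and satisfy (\ref{sep}), and let $\bb=\bA\bx+\be$. The support returned by BOMP locates $\bx$ if
\[
(5s-4)\eta\frac{\xmax}{\xmin}+\frac{5\|\be\|}{2\xmin}<1 .
\]
\end{proposition}

Fix $s\ge2$, $D\geq1$ and $\ep\ge0$. Call $\bx$ \emph{admissible} if it satisfies (\ref{sep}) and has exactly $s$ nonzero entries, all of modulus in $[1,D]$. Call $\bA$ \emph{decodable} if some map sends each $\bb$ to a set that locates every admissible $\bx$ with $\|\bb-\bA\bx\|\le\ep$. The map may depend on $\bA$ and on all the parameters.

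\begin{theorem}\label{thm:general}
Every matrix with unit columns is decodable if and only if
\begin{equation}\label{exact}
\eta+2(s-1)\eta D+\ep\sqrt{2(1-\eta)}<1 .
\end{equation}
\end{theorem}

\begin{proof}
Assume (\ref{exact}). Return the support of any admissible $\bx'$ with $\|\bb-\bA\bx'\|\le\ep$. Join $j\in\supp(\bx)$ to $j'\in\supp(\bx')$ when $j'\in B(j)$. By (\ref{sep}) these edges form a matching, and we must show that it is perfect.

If it is not, there are unmatched indices $j$ and $j'$ on the two sides. Put
\[
\bv=\frac{x_j}{|x_j|}\ba_j,\qquad \bv'=\frac{x'_{j'}}{|x'_{j'}|}\ba_{j'},\qquad \lambda=1-\re\ip{\bv}{\bv'}\ge1-\eta .
\]
The other $2(s-1)$ terms of $\bA\bx-\bA\bx'$ involve columns whose coherence with both $\bv$ and $\bv'$ is at most $\eta$. Since $\|\bv-\bv'\|^2=2\lambda$,
\[
2\lambda-4(s-1)\eta D\le\re\ip{\bA\bx-\bA\bx'}{\bv-\bv'}\le2\ep\sqrt{2\lambda}.
\]
Hence $1\le2(s-1)\eta D/\lambda+\ep\sqrt{2/\lambda}$. This stays true with $1-\eta$ in place of $\lambda$, which contradicts (\ref{exact}).

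Now assume that (\ref{exact}) fails. Let $\bu_0,\dots,\bu_s$ be orthonormal and set
\[
\tau=\sqrt{\frac{1-\eta}2},\qquad t=\min\Big\{\frac\eta\tau,\frac{\tau}{(s-1)D}\Big\}\le\tau .
\]
Let $\bA$ have the $2s$ columns
\[
\ba_j^\pm=\sqrt{1-t^2}\,\bu_j\pm t\bu_0\quad(1\le j<s),\qquad
\ba_s^\pm=\sqrt{1-\tau^2}\,\bu_s\mp\tau\bu_0 .
\]
Columns with different subscripts have coherence at most $t\tau\le\eta$, and $\ip{\ba_s^+}{\ba_s^-}=\eta$. Thus every band is contained in a pair $\{\ba_j^+,\ba_j^-\}$, and the bands of $\ba_s^+$ and $\ba_s^-$ are singletons.

Let $\bx^\pm$ have amplitude $D$ on $\ba_j^\pm$ for $j<s$, and amplitude $1$ on $\ba_s^\pm$. Both vectors are admissible, and no set locates both. Moreover
\[
\|\bA\bx^+-\bA\bx^-\|=2\big(\tau-(s-1)Dt\big)
=\max\Big\{0,\frac{1-\eta-2(s-1)\eta D}{\tau}\Big\}\le2\ep .
\]
The midpoint of $\bA\bx^+$ and $\bA\bx^-$ is therefore consistent with both.
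\end{proof}

\begin{remark}
Without noise the threshold is $D=(1-\eta)/(2(s-1)\eta)$. This is at most three times the range allowed by Proposition \ref{prop:FL}. A substantially better guarantee, for BLOOMP or any other method, must use more about $\bA$ than its bands.
\end{remark}

\section{Local Optimization (LO)}\label{sec:lo}

From now on the columns are given by (\ref{atoms}) and are indexed by their frequencies. The following algorithm has two parameters: the number $k\ge0$ of LO sweeps per iteration, and a switch $\beta\in\{0,1\}$ for band exclusion.

\medskip
\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\hline
\multicolumn{1}{c}{{\bf Algorithm 1.}\quad OMP$(k,\beta)$}\\ \hline
Input: $\bA,\bb,s,\eta$. Set $\br=\bb$.\\
For $n=1,\dots,s$:\\
\quad 1) \emph{Matching step.} Choose $\nu_n\in\cG$ to maximize $|\ip{\br}{\ba(\nu)}|$.\\
\qquad If $\beta=1$, omit $B^{(2)}(\nu_1),\dots,B^{(2)}(\nu_{n-1})$ from the search.\\
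\quad 2) Repeat $k$ times: for $j=1,\dots,n$, perform the following.\\
\qquad \emph{Local step.} Replace $\nu_j$ by a point $\nu\in B(\nu_j)$ that minimizes the distance\\
\qquad from $\bb$ to the span of $\ba(\nu)$ and the $\ba(\nu_i)$ with $i\le n$, $i\ne j$.\\
\quad 3) Let $\br$ be the component of $\bb$ orthogonal to $\ba(\nu_1),\dots,\ba(\nu_n)$.\\
Output: $\nu_1,\dots,\nu_s$.\\ \hline
\end{tabular}
\end{center}
\medskip

The choices $(k,\beta)=(0,0),(0,1),(1,0),(1,1)$ give OMP, BOMP, LOOMP and BLOOMP. The order within a sweep is not prescribed in \cite{FL}, and we use the order of selection. All our results hold however ties are broken.

We have $\ip{\ba(\om)}{\ba(\nu)}=K(\nu-\om)$, and we compare $K$ with the sinc kernel $S$:
\[
K(u)=\frac1N\sum_{n=1}^Ne^{2\pi i(t_n-1/2)u},\qquad S(u)=\frac{\sin\pi u}{\pi u}.
\]
Put $\Delta=1/\eta$, $\rho=\eta\log s$ and $\ep=\|\be\|$. Our standing assumption, for a small number $\theta>0$, is
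\begin{equation}\label{regular}
s\ge3,\qquad F\ge3,\qquad\rho\le\theta,\qquad
\max_{0\le p\le3}\ \sup_{|u|\le R}|K^{(p)}(u)-S^{(p)}(u)|\le\frac{\theta\eta}s .
\end{equation}
The objects are called \emph{widely separated} if $|\om_i-\om_j|\ge\Delta$ for $i\ne j$. We assume this throughout.

\begin{remark}\label{rmk:random}
Let the $t_n$ be independent and uniform, as in \cite{FL}, and put $\zeta=\theta\eta/s$. Each $K^{(p)}(u)$, $p\le3$, is an average of independent variables of modulus at most $\pi^3$ with mean $S^{(p)}(u)$. The difference $K^{(p)}-S^{(p)}$ is $2\pi^4$-Lipschitz. Apply Hoeffding's inequality on a net of $O(R/\zeta)$ points. The last condition in (\ref{regular}) then holds with probability at least $1-\alpha$ when
$N\ge C\zeta^{-2}\log(R/(\zeta\alpha))$.
This bound does not involve $F$.
\end{remark}

The constants $c,C$ and those in $O(\cdot)$ are absolute unless a dependence is indicated. They never depend on $\theta$, which is taken sufficiently small.

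\subsection{Bands and sidelobes}

\begin{lemma}\label{lem:band}
Let $\om\in\cG$. The band $B(\om)$ contains all grid points within $1/2$ of $\om$, and all its points are at distance less than $\Delta/3$ from $\om$. The double band $B^{(2)}(\om)$ contains all grid points within $\Delta/100$ of $\om$.
\end{lemma}

\begin{proof}
The claims about $B(\om)$ follow from (\ref{regular}), because $S(u)\ge2/\pi$ for $|u|\le1/2$ and $|S(u)|\le1/(\pi|u|)$ for all $u$.

Let $|\nu-\om|\le\Delta/100$, and take $F$ consecutive grid points that include $\om$. At most $F/4+2<F$ of them lie within $1/16$ of $(\om+\mathbb Z)\cup(\nu+\mathbb Z)$. Let $z$ be one of the others. For $u=z-\om$ and for $u=z-\nu$ we have $|\sin\pi u|\ge1/8$ and $|u|\le\Delta/60$. So $|S(u)|>2\eta$, and $z\in B(\om)\cap B(\nu)$.
\end{proof}

Thus wide separation implies (\ref{sep}), and (\ref{sep}) implies separation by $\Delta/100$.

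For $|u|\ge1$ we have $S^{(p)}(u)=O(1/|u|)$ for $p\le4$, and
\begin{equation}\label{sinc}
S'(u)=\frac{\cos\pi u}u+O(u^{-2}),\qquad S''(u)=-\pi^2S(u)+O(u^{-2}).
\end{equation}
We bound the sidelobes by the weight
\[
h(u)=\frac{\eta}{1+\min\{\eta|u|,s\}},\qquad H=\big(h(\om_i-\om_j)\big)_{i,j=1}^s .
\]
Note that $h(u+v)\le2h(u)$ for $|v|\le\Delta$. Since $h\ge\eta/(2s)$,
\begin{equation}\label{tail}
K^{(p)}(u)=S^{(p)}(u)+O(\theta h(u))=O(h(u))\qquad(\Delta/400\le|u|\le R,\ p\le3).
\end{equation}
A chain of $q$ interactions is measured by
\[
h_q(\nu,\nu')=\sum_{i_1,\dots,i_{q-1}}h(\nu-\om_{i_1})h(\om_{i_1}-\om_{i_2})\cdots h(\om_{i_{q-1}}-\nu'),
\]
with $h_1(\nu,\nu')=h(\nu-\nu')$. In particular $(H^q)_{ij}=h_q(\om_i,\om_j)$.

\begin{lemma}\label{lem:chain}
For all real $\nu,\nu'$ and all $q\ge1$,
\[
\sum_ih(\nu-\om_i)\le C\rho,\qquad h_2(\nu,\nu')\le C\rho\,h(\nu-\nu'),\qquad h_q(\nu,\nu')\le C_q\eta^q .
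\]
\end{lemma}

\begin{proof}
By separation, for $\alpha\ge1$,
\begin{equation}\label{zeta}
\sum_i\big(h(\nu-\om_i)/\eta\big)^\alpha\le1+2\sum_{n=1}^sn^{-\alpha}.
\end{equation}
The case $\alpha=1$ is the first bound. The function $1/h$ is subadditive, so $h(u)h(v)\le h(u+v)(h(u)+h(v))$. This gives the second bound.

For the third, let $q\ge2$ and let $\eta g_1,\dots,\eta g_q$ be the factors in one term of $h_q$. By the inequality of arithmetic and geometric means,
\[
g_1\cdots g_q\le\frac1q\sum_{a=1}^q\prod_{b\ne a}g_b^{q/(q-1)} .
\]
Deleting the $a$-th factor cuts the chain into two pieces, each with one free end. Sum over the indices starting from the free ends. Each summation costs at most a factor $C_q$, by (\ref{zeta}) with $\alpha=q/(q-1)>1$.
\end{proof}

The third bound contains no factor $\log s$. This is why the limits for $k\ge1$ will be uniform in $s$.

\subsection{The residual}

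Let $I\subset\{1,\dots,s\}$. Suppose that each $i\in I$ has an estimate $\nu_i=\om_i+\delta_i\in\cG$ with $|\delta_i|\le\bar\delta\le1/4$. Define the weighted errors and the largest remaining amplitude by
\[
y_i=x_i\delta_i,\qquad U=\max_{l\notin I}|x_l| .
\]
Let $P$ be the orthogonal projection onto the complement of the span of $\ba(\nu_i)$, $i\in I$. Call $\nu\in[0,R]$ \emph{clear} if $|\nu-\om_i|\ge\Delta/200$ for all $i\in I$.

\begin{lemma}\label{lem:res}
Let $\nu$ be clear, $p\le2$, $i\in I$ and $l\notin I$. Then
\begin{align}
\|(\Id-P)\ba^{(p)}(\nu)\|&=O(\eta),\label{ra}\\
\partial_\nu^p\ip{(\Id-P)\ba(\om_l)}{\ba(\nu)}
&=\sum_{j\in I}S(\om_j-\om_l)S^{(p)}(\nu-\om_j)+O\big((\theta+\bar\delta)h_2(\om_l,\nu)\big),\label{rb}\\
\partial_\nu^p\ip{x_iP\ba(\om_i)}{\ba(\nu)}
&=y_i\big[S^{(p+1)}(\nu-\om_i)+O\big((\theta+\bar\delta)h(\nu-\om_i)\big)\big].\label{rc}
\end{align}
If instead $\nu\in[0,R]$ and $|\nu-\om_i|\le\Delta/200$ for some $i\in I$, then
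\begin{equation}\label{rd}
\ip{P\bb}{\ba(\nu)}=y_iS'(\nu-\om_i)+O(Z),\qquad Z=(\theta+\bar\delta)\max_{j\in I}|y_j|+\rho U+\ep .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{tail}), the Gram matrix of the $\ba(\nu_j)$, $j\in I$, is $\Id+O(H)$ entrywise. Lemma \ref{lem:chain} gives $H^2\le C\rho H$ entrywise. By the Neumann series, the inverse Gram matrix is also $\Id+O(H)$ and has norm at most $2$. So for any vector $\bv$,
\begin{equation}\label{coef}
(\Id-P)\bv=\sum_{j\in I}\alpha_j\ba(\nu_j),\qquad
\alpha_j=\ip{\bv}{\ba(\nu_j)}+O\Big(\sum_{j'\in I}H_{jj'}|\ip{\bv}{\ba(\nu_{j'})}|\Big),
\end{equation}
and $\|(\Id-P)\bv\|^2\le2\sum_j|\ip{\bv}{\ba(\nu_j)}|^2$. For $\bv=\ba^{(p)}(\nu)$ the last sum is $O(h_2(\nu,\nu))=O(\eta^2)$. This proves (\ref{ra}).

For $\bv=\ba(\om_l)$, (\ref{coef}) gives $\alpha_j=S(\om_j-\om_l)+O((\theta+\bar\delta)H_{jl})$. Multiply by
\[
K^{(p)}(\nu-\nu_j)=S^{(p)}(\nu-\om_j)+O\big((\theta+\bar\delta)h(\nu-\om_j)\big)
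\]
and sum over $j$ to get (\ref{rb}).

Next put $\bw_i=x_i(\ba(\om_i)-\ba(\nu_i))$. Then $x_iP\ba(\om_i)=P\bw_i$ and
\begin{equation}\label{dipole}
\ip{\bw_i}{\ba(\nu)}=y_i\int_0^1K'(\nu-\om_i-t\delta_i)\,dt .
\end{equation}
At a clear point, the $p$-th derivative of (\ref{dipole}) has the form of the right side of (\ref{rc}). Since $S'(0)=0$, the value of (\ref{dipole}) at $\nu_i$ is $O((\theta+\bar\delta)|y_i|)$. At $\nu_j$ with $j\ne i$ it is $O(H_{ij}|y_i|)$. The coefficients (\ref{coef}) of $\bv=\bw_i$ obey the same bounds. By Lemma \ref{lem:chain}, $(\Id-P)\bw_i$ therefore contributes $O((\theta+\bar\delta+\rho)|y_i|h(\nu-\om_i))$. This proves (\ref{rc}).

Finally, $P\bb=P\bw$ with $\bw=\sum_{j\in I}\bw_j+\sum_{l\notin I}x_l\ba(\om_l)+\be$. By (\ref{dipole}) and (\ref{tail}), formula (\ref{rd}) holds with $\bw$ in place of $P\bb$. In particular $\ip{\bw}{\ba(\nu_j)}=O(Z)$ for all $j\in I$, so the coefficients of $(\Id-P)\bw$ are $O(Z)$. Since $\sum_j|K(\nu-\nu_j)|=O(1)$, (\ref{rd}) follows.
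\end{proof}

The whole of (\ref{rb}) is $O(h_2(\om_l,\nu))$. It is thus both $O(\eta^2)$ and $O(\rho\,h(\nu-\om_l))$.

\subsection{A single step}

Both kinds of step look for the top of a perturbed peak.

\begin{lemma}\label{lem:peak}
Let $\om\in\cG$ and $J=[\om-\Delta/2,\om+\Delta/2]\cap[0,R]$. Let $Q$ be an orthogonal projection that satisfies (\ref{ra}) on $J$ in place of $P$. Let $x\ne0$, and let $|\phi^{(p)}|\le M$ on $J$ for $p\le2$, where $M\le c|x|$ for a small constant $c$. Suppose that $\om+\delta$ maximizes
\[
\Psi(\nu)=\frac{|x\ip{Q\ba(\om)}{\ba(\nu)}+\phi(\nu)|^2}{\|Q\ba(\nu)\|^2}
\]
over a subset of $\cG\cap J$ that contains all grid points within $1/4$ of $\om$. Then $|\delta|\le1/4$ and $|x\delta|\le CM$. If also $x>0$ and $\om\in[1,R-1]$, then
\begin{equation}\label{peak}
x\delta=\frac3{\pi^2}\re\phi'(\om)+O\Big(\Big(\theta+\frac Mx\Big)M+\frac xF\Big).
\end{equation}
\end{lemma}

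\begin{proof}
In the norm of $C^2(J)$ we have $\ip{Q\ba(\om)}{\ba(\nu)}=S(\nu-\om)+O(\theta)$ and $\|Q\ba(\nu)\|^2=1+O(\theta)$. Write $\Psi=|x|^2\Psi_0+\Psi_1$, where $|x|^2\Psi_0$ is the value for $\phi=0$. Then, in $C^2(J)$,
\[
\Psi_0=S(\cdot-\om)^2+O(\theta),\qquad \Psi_1=O(|x|M).
\]
The formula for $\Psi_0$ makes sense on a full neighborhood of $\om$. By Cauchy--Schwarz it is largest at $\om$, so $\Psi_0'(\om)=0$ exactly. Since $(S^2)''(0)=-2\pi^2/3$, there are absolute constants $r\le1/4$ and $c'>0$ such that $\Psi_0''\le-4$ within distance $r$ of $\om$, and $\Psi_0\le\Psi_0(\om)-c'$ on the rest of $J$.

If $c$ is small, the inequality $\Psi(\om+\delta)\ge\Psi(\om)$ first forces $|\delta|\le r$. It then gives $2|x|^2\delta^2\le C|x|M|\delta|$, which proves the first assertion.

The same bounds hold for a maximizer $\om+\delta_0$ of $\Psi$ over all of $J$. As $\Psi$ is strictly concave within distance $r$ of $\om$, no grid point lies strictly between the two maximizers. Hence $|\delta-\delta_0|\le1/F$. Under the additional hypotheses, $\Psi'(\om+\delta_0)=0$ and
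\[
\Psi'(\om)=2x\re\phi'(\om)+O(\theta xM+M^2).
\]
Between $\om$ and $\om+\delta_0$ we have $\Psi''=-x^2(2\pi^2/3+O(\theta+M/x))$. The mean value theorem gives (\ref{peak}).
\end{proof}

Consider a state of Algorithm 1 in which the current estimates lie within $\bar\delta\le1/4$ of distinct true frequencies. Call those objects \emph{found} and the others \emph{missing}. Let $U$ be the largest modulus of a missing amplitude. Define
\[
X_j=\sum_{\substack{i\text{ found}\\ i\ne j}}H_{ji}|y_i|+\sum_{\substack{l\text{ missing}\\ l\ne j}}H_{jl}|x_l|+\ep,
\qquad
g=\begin{cases}\displaystyle\max_{i\text{ found}}|y_i|,&\beta=0,\\[2mm]
\displaystyle\sup_\nu\sum_{i\text{ found}}h(\nu-\om_i)|y_i|,&\beta=1,\end{cases}
\]
with $g=0$ if nothing has been found. These quantities refer to the state before the step.

\begin{lemma}\label{lem:step}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following properties.
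\begin{enumerate}
\item[(i)] For a local step at $j$, put $X=X_j$. If $X\le c_0|x_j|$, the new estimate satisfies $|\delta_j|\le1/4$ and $|y_j|\le C_0X$.
\item[(ii)] If $g+\ep\le c_0U$, the matching step finds a missing object $j$ with $|x_j|\ge0.8\,U$, $|\delta_j|\le1/4$ and $|y_j|\le C_0X$, where $X=X_j+\eta^2|x_j|$.
\item[(iii)] In either case, if $\be=0$, all amplitudes are positive and $\om_j\in[1,R-1]$, then
\begin{equation}\label{linear}
\begin{split}
\frac{\pi^2}3y_j={}&\sum_{\substack{i\ \mathrm{found}\\ i\ne j}}y_iS''(\om_j-\om_i)
+\sum_{\substack{l\ \mathrm{missing}\\ l\ne j}}x_lS'(\om_j-\om_l)-x_j\Lambda\\
&+O\Big(\Big(\theta+\bar\delta+\frac X{x_j}\Big)X+\frac{x_j}F\Big).
\end{split}
\end{equation}
Here $\Lambda=0$ for a local step, and $\Lambda=\sum_{i\ \mathrm{found}}(SS')(\om_j-\om_i)$ for a matching step.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $I$ be the set of found objects other than $j$. The local step maximizes $|\ip{P\bb}{\ba(\nu)}|^2/\|P\ba(\nu)\|^2$ over $B(\nu_j)$. Apply Lemma \ref{lem:peak} with $\om=\om_j$, $x=x_j$, $Q=P$ and
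\[
\phi(\nu)=\ip{P(\bb-x_j\ba(\om_j))}{\ba(\nu)} .
\]
All points of $J$ are clear, so Lemma \ref{lem:res} and (\ref{tail}) allow $M=CX$. The search set is of the required kind by Lemma \ref{lem:band}.

For (ii), let $I$ be the set of all found objects, so that $\br=P\bb$. By Lemma \ref{lem:band}, all grid points within $1/4$ of a missing frequency are searched, and for $\beta=1$ every searched point is clear. If $|\nu-\om_l|<\Delta/2$ for a missing $l$, then (\ref{rb}) and (\ref{rc}) give
\[
\ip{\br}{\ba(\nu)}=x_lK(\nu-\om_l)+O(\rho U+g+\ep).
\]
At every other searched point, $\ip{\br}{\ba(\nu)}=O(\rho U+g+\ep)$. For points that are not clear this follows from (\ref{rd}).

These errors are at most $U/10$ when $c_0$ and $\theta$ are small. The maximum is therefore at least $0.9\,U$, and it is attained within $\Delta/2$ of a missing $\om_j$ with $|x_j|\ge0.8\,U$. Apply Lemma \ref{lem:peak} with $Q=\Id$ and
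\[
\phi(\nu)=\ip{P(\bb-x_j\ba(\om_j))}{\ba(\nu)}-x_j\ip{(\Id-P)\ba(\om_j)}{\ba(\nu)} .
\]
Lemma \ref{lem:res} allows $M=CX$, and $X=O(\rho U+g+\ep)$ is a small fraction of $|x_j|$.

For (iii), insert (\ref{tail}), (\ref{rb}) and (\ref{rc}) with $p=1$ into (\ref{peak}).
\end{proof}

A local step thus passes on the errors of the other estimates with one more factor of $\eta$. We count these factors as follows. In iteration $n$, give the old estimates the \emph{level} $\ell_1=\dots=\ell_{n-1}=1$, and give the new estimate the level $\ell_n=2$. A local step at $j$ resets
\begin{equation}\label{level}
\ell_j=1+\min\{\ell_i:i\le n,\ i\ne j\},
\end{equation}
where an empty minimum is $\infty$.

\begin{lemma}\label{lem:level}
For $n\ge2$, the smallest level after $k$ sweeps is $\ell_1=1+k+\lfloor k/(n-1)\rfloor$.
\end{lemma}

\begin{proof}
List the $n$ initial levels, followed by the levels in the order in which they are assigned. Each assigned level is one more than the minimum of the preceding $n-1$ entries. By induction, entry $t$ equals $\lceil t/(n-1)\rceil$. After $k$ sweeps the current levels are entries $kn+1,\dots,kn+n$, and $\lceil(kn+1)/(n-1)\rceil=1+k+\lfloor k/(n-1)\rfloor$.
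\end{proof}

\section{Performance guarantee}\label{sec:pos}

Define
\[
\sigma=1+k+\Big\lfloor\frac k{s-2}\Big\rfloor,\qquad
\gamma=\begin{cases}\eta\log s,&k=0,\\ \eta,&k\ge1.\end{cases}
\]

\begin{theorem}\label{thm:pos}
Let $k\ge0$ and $\beta\in\{0,1\}$, and let $\theta>0$ be sufficiently small, depending only on $k$. Suppose that (\ref{regular}) holds, that the objects in (\ref{data}) are widely separated, and that $\|\be\|\le\theta\xmin$. If
\begin{equation}\label{good}
\min\{F\gamma^\sigma,\ D\gamma^{\sigma+\beta}\}\le\theta,
\end{equation}
then the output of OMP$(k,\beta)$ is within Bottleneck distance $1/4$ of the true support.
\end{theorem}

\begin{proof}
Set $\chi=1$ if $D\gamma^{\sigma+\beta}\le\theta$. Otherwise set $\chi=0$, in which case $F\gamma^\sigma\le\theta$. We show by induction that each iteration finds a new object. Number the objects as they are found, and put $U_n=\max_{l>n}|x_l|$. Each use of Lemma \ref{lem:step}(ii) gives $|x_j|\ge0.8\,U_{j-1}$. Since true and estimated frequencies lie on the grid,
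\begin{equation}\label{snap}
|y_j|<|x_j|/F\quad\Longrightarrow\quad y_j=0 .
\end{equation}

\emph{The case $k\ge1$.} Put $L=4C_0H$. This matrix is symmetric, with row sums at most $C\rho\le1/2$. Define
\[
V^{(q)}=\sum_{a\ge q}L^a=L^q(\Id-L)^{-1},\qquad V^{(\infty)}=0 .
\]
The entries of $V^{(q)}$ decrease with $q$, and $LV^{(q)}=V^{(q+1)}$. The row sums of $V^{(1)}$ are $O(\rho)$. The column sums of $(\Id-L)^{-1}$ are at most $2$, and $\sigma\le2k+1$. So Lemma \ref{lem:chain} gives a constant $C_*$, depending only on $k$, such that
\begin{equation}\label{V}
V^{(\sigma)}_{jl}\le C_*\eta^\sigma,\qquad
\sup_\nu\sum_ih(\nu-\om_i)V^{(\sigma)}_{il}\le C_*\eta^{\sigma+1}.
\end{equation}
Put
\[
E=4C_0\big(\ep+\chi C_*\eta^{\sigma+1}\xmax\big)\le C_k\theta\xmin,\qquad
W^n_j=E+\sum_{l>n}V^{(1)}_{jl}|x_l| .
\]
We claim that after iteration $n\le s-1$ the objects $1,\dots,n$ are found and
\begin{equation}\label{inv}
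|y_j|\le W^n_j+\chi V^{(\sigma)}_{jn}\xmax\qquad(j\le n).
\end{equation}

The claim is empty for $n=0$. Let $1\le n\le s$ and assume it for $n-1$. By (\ref{V}),
\[
g\le E+C\rho U_{n-1}+\chi C_*\eta^{\sigma+\beta}\xmax\le C_k\theta U_{n-1}.
\]
So Lemma \ref{lem:step}(ii) applies, and the matching step finds an object, which we number $n$.

Next we show that each estimate produced during iteration $n$ satisfies
\begin{equation}\label{fresh}
|y_j|\le\tfrac12\big(W_j^n+V^{(\ell_j)}_{jn}|x_n|\big),
\end{equation}
where $\ell_j$ is its level. Consider a step at $j$, and assume (\ref{fresh}) for the earlier steps of this iteration. Every found $i$ then satisfies
\[
|y_i|\le W_i^n+V^{(\ell_i)}_{in}|x_n|+\chi V^{(\sigma)}_{i,n-1}\xmax ,
\]
with the last term absent if $n=1$. For an estimate that has not yet been updated, this is (\ref{inv}) for $n-1$, because $W^{n-1}_i=W^n_i+V^{(1)}_{in}|x_n|$.

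Let $\ell$ be the smallest level among the found $i\ne j$. Since $L+LV^{(1)}=V^{(1)}$,
\[
\sum_iL_{ji}W^n_i+\sum_{l>n}L_{jl}|x_l|\le W^n_j .
\]
Together with (\ref{V}) and the definition of $E$, this gives
\[
C_0X_j\le\tfrac14W_j^n+\tfrac14V^{(\ell+1)}_{jn}|x_n|+\tfrac14E
\le\tfrac12W_j^n+\tfrac14V^{(\ell+1)}_{jn}|x_n| .
\]
The right side is at most $C_k\theta U_{n-1}\le c_0|x_j|$. For a local step, Lemma \ref{lem:step}(i) therefore applies and gives (\ref{fresh}). For the matching step we have $\ell+1\ge2$, and the additional term satisfies $C_0\eta^2|x_n|\le\frac14V^{(2)}_{nn}|x_n|$ because $V^{(2)}_{nn}\ge L_{nn}^2=16C_0^2\eta^2$. So (\ref{fresh}) holds for this step too.

In particular all estimates stay within $1/4$ of their objects. If $n=s$, this is the theorem. If $n\le s-1$, all levels at the end of the iteration are at least $\sigma$. This follows from Lemma \ref{lem:level} for $n\ge2$, while for $n=1$ the level is $\infty$. Hence
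\[
|y_j|\le\max\big\{W_j^n,\ V^{(\sigma)}_{jn}|x_n|\big\}.
\]
For $\chi=1$ this implies (\ref{inv}). For $\chi=0$, the second entry is at most $2C_*\eta^\sigma|x_j|<|x_j|/F$, and (\ref{inv}) follows from (\ref{snap}).

\emph{The case $k=0$.} Choose $C_1$ so that $\eta^2+\sum_ih(\nu-\om_i)\le C_1\rho$ for all $\nu$, and put $E=4C_0(\ep+\chi C_1\rho\xmax)$. We claim that $|y_j|\le E$ for every $j$.

If this holds for $j<n$, then $g\le C\rho^\beta E\le C\theta\xmin$. By Lemma \ref{lem:step}(ii), a new object $n$ is found, and
\[
|y_n|\le C_0\big(C_1\rho E+\ep+C_1\rho U_{n-1}\big)\le\tfrac12E+C_0C_1\rho U_{n-1}
\le\max\{E,\ 2C_0C_1\rho U_{n-1}\}.
\]
For $\chi=1$ the second entry is at most $E$. For $\chi=0$ it is less than $|x_n|/F$, and (\ref{snap}) applies.
\end{proof}

\begin{remark}
For BLOOMP with $s\ge4$, the theorem replaces $D\lesssim1/(s\eta)$ by $D\lesssim\eta^{-3}$, and it replaces $s\lesssim1/\eta$ by $s\le e^{\theta/\eta}$. It does so for every $F\geq3$, at the price of the sampling condition in (\ref{regular}). The alternative $F\gamma^\sigma\le\theta$, which allows every $D$, rests on (\ref{snap}) and hence on the objects being exactly on the grid.
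\end{remark}

\section{Counterexamples}\label{sec:neg}

We now show that (\ref{good}) is necessary up to its constant.

\begin{theorem}\label{thm:neg}
Let $k\ge0$ and $\beta\in\{0,1\}$, and let $\theta>0$ be sufficiently small, depending only on $k$. Suppose that (\ref{regular}) holds, that $R\ge s/(\theta\eta)$, and that
\begin{equation}\label{bad}
\min\{F\gamma^\sigma,\ D\gamma^{\sigma+\beta}\}\ge1/\theta .
\end{equation}
Then there are $s$ widely separated objects on the grid, with positive amplitudes and dynamic range $D$, such that the output of OMP$(k,\beta)$ on the noiseless data is at Bottleneck distance at least $R/3$ from the true support.
\end{theorem}

\begin{proof}
We place $m<s$ strong objects in $[1,R/4]$ and $s-m$ widely separated weak objects of amplitude $1$ in $[0.9R,R)$. The first $m$ iterations will find the strong objects. It is enough to show that
\begin{equation}\label{goal}
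\text{matching step $m+1$ selects a point of }[0,R/2).
\end{equation}
Indeed, an estimate is moved at most $ks$ times, each time by less than $\Delta/3$. Its total displacement is at most $k\theta R/3\le R/20$. So $m+1$ final estimates lie in $[0,0.55R]$, whereas only $m$ objects lie in $[0,0.9R)$. The Bottleneck distance is then at least $0.35R$.

In both constructions we will have $\bar\delta=O(\theta)$. Let $\br$ be the residual after iteration $m$. The weak objects contribute $O(1)$ to its correlation with any clear column. So (\ref{rc}) gives
\begin{equation}\label{ghost}
\ip{\br}{\ba(\nu)}=\sum_{i\text{ strong}}y_i\big[S'(\nu-\om_i)+O(\theta h(\nu-\om_i))\big]+O(1)\qquad(\nu\text{ clear}).
\end{equation}
For $\nu\ge R/2$ we have $S'(\nu-\om_i)=O(1/R)=O(\theta h(\nu-\om_i))$. Hence
\begin{equation}\label{far}
\ip{\br}{\ba(\nu)}=O\Big(1+\theta\sum_{i\text{ strong}}|y_i|h(\nu-\om_i)\Big)\qquad(\nu\ge R/2).
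\end{equation}
It remains to find a searched point with a larger correlation. Put $T=\lceil\Delta\rceil$.

\medskip
\emph{The case $k\ge1$.} In this case the constants in $O(\cdot)$ and $\asymp$ may depend on $k$, and $f\asymp f'$ includes the assertion that $f$ is positive. Take
\[
m=\min\{s-1,k+2\},\qquad d=2^{1-m}D,\qquad x_j=2^{m-j}d\quad(1\le j\le m).
\]
Then $1+k+\lfloor k/(m-1)\rfloor=\sigma\ge2$. For $0\le j\le m$, let $\om_j$ be a grid point nearest to $j(2T-\frac1{4m})$. The point $\om_0=0$ carries no object. By (\ref{sinc}),
\begin{equation}\label{signs}
-S(u)\asymp\eta,\qquad S'(u)\asymp\eta,\qquad S''(u)\asymp\eta\qquad(u=\om_i-\om_j,\ 0\le j<i\le m).
\end{equation}
By (\ref{bad}),
\begin{equation}\label{negl}
1=O(\theta\eta^{\sigma+\beta}d),\qquad D/F=O(\theta\eta^\sigma d).
\end{equation}

As long as all $|\delta_i|\le1/4$, we have $X=O(\eta d)$ at each step. By induction, Lemma \ref{lem:step} applies throughout the first $m$ iterations, with $y_i=O(\eta d)$ and $\bar\delta=O(\eta)$. Successive amplitudes differ by a factor $2$, so the strong objects are found in the order $1,\dots,m$. By (\ref{negl}), the weak objects and the term $x_j/F$ contribute $O(\theta\eta^\sigma d)$ to (\ref{linear}).

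Write $u_j=\om_m-\om_j$. During the last sweep of iteration $m-1$, the only missing strong object is $m$. Since $S'$ is odd, (\ref{linear}) gives
\[
y_j=-\frac3{\pi^2}\,d\,S'(u_j)+O(\theta\eta d),\qquad\text{so that}\quad-y_j\asymp\eta d\quad(j<m).
\]
By (\ref{sinc}), it follows that $y_jS''(u_j)=3d\,S(u_j)S'(u_j)+O(\theta\eta^2d)$. In matching step $m$, the term $\Lambda$ cancels one third of the sum of these quantities. Thus
\[
\frac{\pi^2}3y_m=2d\sum_{j<m}S(u_j)S'(u_j)+O(\theta\eta^2d),\qquad\text{so that}\quad-y_m\asymp\eta^2d .
\]
In the sweeps of iteration $m$ no strong object is missing, and (\ref{linear}) becomes
\begin{equation}\label{GS}
\frac{\pi^2}3y_j=\sum_{i\le m,\ i\ne j}y_i\big[S''(\om_j-\om_i)+O(\theta\eta)\big]+O(\theta\eta^\sigma d).
\end{equation}
As $S''$ is even, every bracket is $\asymp\eta$ by (\ref{signs}). We claim that throughout these sweeps
\begin{equation}\label{track}
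-y_j\asymp\eta^{\ell_j}d\quad\text{if }\ell_j\le\sigma,\qquad
y_j=O(\theta\eta^\sigma d)\quad\text{if }\ell_j>\sigma .
\end{equation}
This holds at the start. Consider a local step at $j$, with new level $\ell_j$ given by (\ref{level}).

If $\ell_j\le\sigma$, the terms of (\ref{GS}) with $\ell_i\le\sigma$ are all negative, and the largest modulus among them is of order $\eta^{\ell_j}d$. The rest is $O(\theta\eta^\sigma d)$. If $\ell_j>\sigma$, all the other $y_i$ are $O(\eta^\sigma d)$, and (\ref{GS}) gives $y_j=O((\eta+\theta)\eta^\sigma d)$. There are at most $k(k+2)$ steps, so the constants depend only on $k$. This proves (\ref{track}).

By Lemma \ref{lem:level}, iteration $m$ ends with
\[
-y_1\asymp\eta^\sigma d,\qquad -C_k\eta^\sigma d\le y_j\le C_k\theta\eta^\sigma d\quad(j\le m).
\]
If $\beta=1$, the point $\om_0$ is clear, and it is searched by Lemma \ref{lem:band}. Since $-S'(\om_0-\om_i)\asymp\eta$ for $1\le i\le m$, (\ref{ghost}) and (\ref{negl}) give $|\ip{\br}{\ba(\om_0)}|\ge c_k\eta^{\sigma+1}d$. If $\beta=0$, use the grid point $\om_1+1$. Since $S'(1)=-1$, (\ref{rd}) gives $|\ip{\br}{\ba(\om_1+1)}|\ge c_k\eta^\sigma d$. In both cases (\ref{far}) is $O(\theta\eta^{\sigma+\beta}d)$, which proves (\ref{goal}).

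\medskip
\emph{The case $k=0$.} Here $\sigma=1$, and we need many strong objects to produce the factors $\log s$. Take $m=s-1$, $n=\lfloor s^{1/20}\rfloor$ and $z=2Ts$. The strong objects form two groups.
\begin{itemize}
\item The left group has amplitude $D$ at $\om_i=z-2Ti$, for $1\le i\le n$.
\item The right group has amplitude $D/2$ at grid points nearest to $z+2Tl+\frac14$, for $1\le l\le s-1-n$.
\end{itemize}
By (\ref{bad}), $1\le\theta\rho^{1+\beta}D$ and $D/F\le\theta\rho D$.

We have $X=O(\rho D)$ at each step. By induction, Lemma \ref{lem:step}(ii) applies in the first $m$ iterations, with $y_j=O(\rho D)$ and $\bar\delta=O(\rho)$. The left group is found first, in some order, and the right group next.

When left object $i$ is found, the whole right group is missing. In (\ref{linear}), all terms other than those of the missing strong objects add up to $O(\theta\rho D)$. By (\ref{sinc}),
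\[
-\frac{\pi^2}3y_i\ge\frac D{2T}\bigg[\frac{\cos(\pi/4)}2\sum_{l=1}^{s-1-n}\frac1{i+l}-2\sum_{a=1}^{n-1}\frac1a\bigg]-O(\theta\rho D).
\]
Since $\sum_{a<n}1/a\le\log_2n$, the bracket is at least
\[
0.35\log\frac s{n+1}-3\log n\ \ge\ 0.1\log s .
\]
For $n=1$ the last inequality uses $s\ge3$. For $n\ge2$ it uses $n+1\le n^2\le s^{1/10}$. Hence $-y_i\ge c\rho D$ for every left object, and these errors are never revised.

If $\beta=0$, (\ref{rd}) gives $|\ip{\br}{\ba(\om_1+1)}|\ge c\rho D$.

If $\beta=1$, let $\nu$ be a grid point nearest to $z-\frac14$. It is clear and it is searched. Its distance to each right object $l$ is within $1/F$ of a half-integer, so $S'(\nu-\om_l)=O(\theta h(\nu-\om_l))$ by (\ref{sinc}). For left object $i$ we have $S'(\nu-\om_i)\ge c\eta/i$. Since $\sum_{i\le n}1/i\ge\frac1{20}\log s$, (\ref{ghost}) gives
\[
|\ip{\br}{\ba(\nu)}|\ge c\rho^2D-O(\theta\rho^2D).
\]
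For both values of $\beta$, (\ref{far}) is $O(\theta\rho^{1+\beta}D)$. This proves (\ref{goal}).
\end{proof}

Let $D^*$ be the supremum of all $D$ such that OMP$(k,\beta)$ achieves Bottleneck distance less than one RL on every noiseless, widely separated instance of (\ref{data}) with dynamic range at most $D$. One RL is the criterion of success used in the experiments of \cite{FL}. Theorems \ref{thm:pos} and \ref{thm:neg} give the following.

\begin{corollary}
Fix $k\geq0$ and a sufficiently small $\theta=\theta(k)$. Suppose that (\ref{regular}) holds and $R\ge s/(\theta\eta)$. Then
\[
D^*=\infty\quad\text{if }F\le\theta\gamma^{-\sigma},\qquad\qquad
\theta\le D^*\gamma^{\sigma+\beta}\le\theta^{-1}\quad\text{if }F\ge\theta^{-1}\gamma^{-\sigma}.
\]
\end{corollary}

\begin{remark}
Band exclusion gains exactly one power of $\gamma$ in the dynamic range and leaves the critical refinement factor unchanged. For $k\ge1$ the exponent grows by one with each sweep, and by one more after every $s-2$ sweeps. For example, the limit of BLOOMP on fine grids is of order $\eta^{-4}$ for three objects and $\eta^{-3}$ for four or more.
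\end{remark}

\section{Comparison with other results in the literature}\label{sec:lit}

The algorithms, the bands and the question come from Fannjiang and Liao \cite{FL,FL2}. Theorem \ref{thm:general} shows that their dependence on $D$ cannot be avoided at their level of generality. For $D=1$ and $\ep=0$, condition (\ref{exact}) reads $(2s-1)\eta<1$. This is the classical mutual coherence condition, which Cai, Wang and Xu \cite{CWX} showed to be sharp by exhibiting two sparse vectors with the same data. Our example follows that pattern. Its additional feature is that strong objects moving inside their bands can imitate the exchange of one weak object for another.

The closest work on Fourier matrices is by Han, Huang, Wang and Zhang \cite{HHWZ}. They prove that continuous OMP with a preconditioner succeeds when the separation is at least a constant times $D$ RLs. They also show that no fixed separation is enough for continuous OMP at every $D$. The amplitude-weighted error $|x_j\delta_j|$, which is our basic quantity, is central to their analysis, and they observe the loss of $\log s$ in the first step without preconditioning. Theorems \ref{thm:pos} and \ref{thm:neg} give bounds that match in the separation, the sparsity and the refinement factor, with or without band exclusion and for every fixed number of sweeps. I am not aware of earlier matching bounds for BOMP, LOOMP or BLOOMP.

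Cyclic re-estimation of sinusoids is older than \cite{FL}; it is used in the RELAX method of Li and Stoica \cite{LS}. It also appears in the Newtonized OMP of Mamandipoor, Ramasamy and Madhow \cite{MRM}, who run one, three or five rounds in their experiments. Their convergence bounds do not account for the gain from these rounds. Our local step is an exact search, so our theorems do not apply directly to their Newton steps. Its linearization (\ref{GS}) is a Gauss--Seidel iteration, and Lemma \ref{lem:level} counts the gain from using each updated value at once.

Theorem \ref{thm:neg} concerns Algorithm 1 only. Other methods have no limit on the dynamic range for noiseless, equispaced samples, even at a constant separation. Examples are total variation minimization \cite{CF} and the Sliding-OMP of \cite{HHWZ}, which refines all frequencies by sufficiently many gradient steps.

\section{Conclusions and Discussions}\label{sec:end}

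For general matrices, the noiseless guarantee of \cite{FL} for BOMP is within a factor of three of the best possible for any algorithm. For well sampled Fourier matrices and widely separated objects it can be improved substantially, and the corollary gives the exact order of the improvement. In that setting, no fixed number of LO sweeps makes the method independent of both the dynamic range and the grid spacing.

The constant $\theta$ is small and has not been optimized. The experiments in \cite{FL} use $\eta=0.3$ and $N=100$, which our hypotheses do not cover. The results therefore suggest, but do not prove, an explanation of two observations made there. The dynamic range $10^{14}$ is what (\ref{snap}) would produce, since errors below one grid step vanish. The nearly identical behavior of LOOMP and BLOOMP is consistent with their having the same critical refinement factor. The corresponding limits for fewer samples than Remark \ref{rmk:random} requires, and for separations of only a few RLs, are not determined here.

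\begin{thebibliography}{9}

\bibitem{CWX} T.~T. Cai, L. Wang and G. Xu, Stable recovery of sparse signals and an oracle inequality, \emph{IEEE Trans. Inform. Theory} 56 (2010), 3516--3522.

\bibitem{CF} E.~J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014), 906--956.

\bibitem{FL} A. Fannjiang and W. Liao, Coherence-pattern guided compressive sensing with unresolved grids, \emph{SIAM J. Imaging Sci.} 5 (2012), 179--202; arXiv:1106.5177.

\bibitem{FL2} A. Fannjiang and W. Liao, Mismatch and resolution in compressive imaging, arXiv:1109.0660.

\bibitem{HHWZ} Y. Han, Z. Huang, Y. Wang and R. Zhang, Performance analysis of OMP in super-resolution, arXiv:2208.09111.

\bibitem{LS} J. Li and P. Stoica, Efficient mixed-spectrum estimation with applications to target feature extraction, \emph{IEEE Trans. Signal Process.} 44 (1996), 281--295.

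\bibitem{MRM} B. Mamandipoor, D. Ramasamy and U. Madhow, Newtonized orthogonal matching pursuit: frequency estimation over the continuum, \emph{IEEE Trans. Signal Process.} 64 (2016), 5066--5081; arXiv:1509.01942.

\end{thebibliography}

\end{document}
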